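# THE COMPETITIVE RATIO OF THE LARGEST BARRIER UPDATE IN A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We run the full-Newton step infeasible interior-point algorithm of Asadi, Mansouri and Zangiabadi with the largest barrier update that keeps the next iterate in its neighborhood. We compare this rule with the best sequence of updates chosen in hindsight. Consider a primal and dual feasible problem with $n$ variables, and let $\Lambda=\ln(1/\varepsilon)$, where $\varepsilon$ is the relative accuracy. If the best sequence has $N^*$ steps, then the rule takes $O(N^*+\Lambda)$ steps, and also $O(nN^*\ln(2+\Lambda/n))$ steps. For large $n$ and $\Lambda\ge n\ln^2n$, the worst-case ratio is $\Theta(n\ln(\Lambda/n))$. The second bound remains valid when $N^*$ is replaced by the number of segments of any polygonal curve that traverses a fixed wide neighborhood of the same path. For feasible starts, this replaces the factor $n^{1.5}\ln n$, known for an exact layered least squares method, by $n\ln(2+\Lambda/n)$, with Newton steps only.

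*2010 Mathematics Subject Classification.* 90C51, 90C05, 90C60.

*Key words and phrases.* linear optimization, infeasible interior-point method, adaptive updating, competitive ratio, straight line complexity.

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) reduce the residuals and the barrier parameter together. In the full-Newton step method of Roos [8], each iteration multiplies them by $1-\theta$, for a fixed $\theta$ of order $1/n$. The centering steps of that method were removed in [5, 9]. Asadi, Mansouri and Zangiabadi [2] then made the update adaptive. They take the largest $\theta$ that meets a sufficient condition for the next iterate to stay near the path. Their condition involves only $n$ and the current proximity, and it still gives $\theta$ of order $1/n$.

In this paper we take the largest $\theta$ for which the next iterate actually stays near the path, as the feasible methods of McShane [6] and Gonzaga [4] do. We ask how much this greedy choice can lose. Each step changes the point from which all later steps start, so a shorter step now may pay off later.

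Let $N$ be the number of iterations that the rule needs to reduce the barrier parameter and the residuals by the factor $\varepsilon=\exp(-\Lambda)$. Let $N^*$ be the least number needed by any sequence of updates with the same direction and neighborhood. We assume exact arithmetic and feasibility of the primal and dual problems. No assumption is made on the size of the starting point. We prove the following.

1. $N=O(N^*+\Lambda)$. Thus hindsight gains only a constant factor, apart from $O(1)$ iterations per digit.
2. $N=O\big(nk\ln(2+\Lambda/(nk))\big)$ whenever $k$ line segments, in arbitrary directions, traverse a fixed wide neighborhood of the path. One may take $k=N^*$.
3. For large $n$ and $\Lambda\ge n\ln^2n$, there is a problem with $N^*\le3$ and $N\ge\frac n5\ln(\Lambda/n)$.

The competitors in statement 2 follow the same perturbed problems as the algorithm. Methods that reduce the residuals much faster than the gap are not covered.

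The closest earlier results concern feasible methods. Sonnevend, Stoer and Zhao [10] and Zhao [12] relate predictor-corrector iteration counts to a curvature integral, and statement 1 follows their line of thought. The division of the path into curved and nearly straight parts is due to Vavasis and Ye [11]. Monteiro and Tsuchiya [7] showed that predictor-corrector steps cross the straight parts at a doubly logarithmic cost. Their bound is $O(n^2\ln\Lambda+n^{3.5}\ln(\bar\chi_A^*+n))$, where $\bar\chi^*_A$ is a condition number.

Allamigeon, Dadush, Loho, Natura and Végh [1] introduced the comparison with arbitrary polygonal curves. Their layered least squares method finds an exact solution in $O(n^{1.5}k\ln n)$ iterations if $k$ segments in a fixed wide neighborhood lead to an optimum. Dadush, Ma, Natura and Végh [3] showed that a trust region method is within a constant factor of the best curve in the narrow neighborhood.

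Statement 2 gives an $\varepsilon$-solution rather than an exact one. Its factor is smaller than that of [1] whenever $\ln\Lambda=o(\sqrt n\ln n)$, it uses only Newton steps, and it allows infeasible starts. We take from [1] the idea that a long segment splits the variables into large and small ones. Our main tool is an integral measuring the distance of the path from such a splitting. A segment of any length contributes only $O(n)$ to this integral.

Section 2 describes the algorithm and its competitors. Section 3 proves the upper bounds, and Section 4 proves the lower bound. Section 5 concludes.

Products, quotients and functions of vectors are componentwise, and $e$ is the vector of ones. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The indicator vector of a set $J$ is $\chi_J$. The letter $C$ denotes positive absolute constants that may change from line to line. Constants in $O(\cdot)$ are also absolute.

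### 1.1. The LO problem

Let $A\in\mathbb R^{m\times n}$ have full row rank. We assume throughout that the problems

$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}$$

are both feasible.

## 2. The infeasible method with largest updates

### 2.1. The perturbed problems and their neighborhoods

Fix any $\zeta>0$, and put $\mu^0=\zeta^2$, $r_b^0=b-\zeta Ae$ and $r_c^0=c-\zeta e$. For $\mu=\nu\mu^0$ with $0<\nu\le1$, let

$$\mathcal F_\mu=\{(x,s): Ax=b-\nu r_b^0,\ \ A^Ty+s=c-\nu r_c^0\text{ for some }y\}.$$

This set contains a unique positive pair with $x(\mu)s(\mu)=\mu e$, called the center [8]. The center depends smoothly on $\mu$. Let $\Pi=\Pi(\mu)$ be the orthogonal projector onto the kernel of $A\operatorname{diag}(x(\mu))$.

For a positive pair $(x,s)\in\mathcal F_\mu$, put

$$w=xs/\mu,\qquad v=\sqrt w,\qquad\delta=\delta(w)=\|e-\sqrt w\|.$$

The function $\delta(w)^2$ is convex. As in [2], let $\tau=1/5$. For $0<\gamma\le1/2$, define the narrow and wide neighborhoods as the following sets of such triples $(x,s,\mu)$:

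$$\mathcal N=\{\delta\le\tau\},\qquad\mathcal W_\gamma=\{w\ge\gamma e,\ e^Tw\le2n\}.$$

Clearly $\mathcal N\subset\mathcal W_\gamma$. Let $\psi(u)=u-1-\ln u$ and $\Psi(w)=\sum_i\psi(w_i)$.

**Lemma 2.1.** *Let $(x,s)\in\mathcal F_\mu$ be positive, and put $\xi=x/x(\mu)$ and $\sigma=s/s(\mu)$. Then $\xi\sigma=w$, $\xi-e\in\operatorname{im}\Pi$, $\sigma-e\in\ker\Pi$, and*

$$e^T(\xi+\sigma)=n+e^Tw,\qquad\Psi(\xi)+\Psi(\sigma)=\Psi(w).$$

*If $\delta\le\tau$, then the components of $\xi$ and $\sigma$ lie in $[0.6,1.5]$, and $\|\xi-e\|,\|\sigma-e\|\le1$.*

*Proof.* We have $x-x(\mu)\in\ker A$ and $s-s(\mu)\in\operatorname{im}A^T$, which gives the inclusions. The identities follow from $(\xi-e)^T(\sigma-e)=0$ and $\xi\sigma=w$. Next,

$$\frac{(u-1)^2}{2\max(1,u)}\le\psi(u)\le\frac{(u-1)^2}{2\min(1,u)},\qquad\psi(u^2)=(u-1)^2+2\psi(u).$$

Hence $\delta\le\tau$ implies $\Psi(w)\le0.09<\min\{\psi(0.6),\psi(1.5)\}$. The remaining claims follow. □

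### 2.2. Search directions

Let $0\le\theta<1$, $\lambda=1-\theta$ and $\mu^+=\lambda\mu$. The direction of [2] is defined by

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu^+v-xs.\tag{1}$$

The full step leads to $(x^+,s^+)=(x+\Delta x,s+\Delta s)\in\mathcal F_{\mu^+}$, and

$$w^+=x^+s^+/\mu^+=v+\Delta x\Delta s/\mu^+.\tag{2}$$

At a point of $\mathcal N$, we call $\theta$ *admissible* if $(x^+,s^+,\mu^+)\in\mathcal N$. The solution of (1) is affine in $\theta$, so one factorization serves for all values of $\theta$.

### 2.3. The algorithm and its competitors

---

**Figure 1: The algorithm**

**Input:** accuracy $\varepsilon\in(0,1)$; parameter $\zeta>0$.

$x:=\zeta e$; $y:=0$; $s:=\zeta e$; $\mu:=\zeta^2$; $\nu:=1$;

**while** $\nu>\varepsilon$ **do**

- let $\theta$ be the largest admissible number in $[0,1-\varepsilon/\nu]$;
- take the full step (1);
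- multiply $\mu$ and $\nu$ by $1-\theta$.

---

The admissible numbers in this interval form a closed set, which is nonempty by Lemma 3.3 below. By maximality,

$$\delta(w^+)=\tau\quad\text{after every iteration except possibly the last.}\tag{3}$$

Let $N$ be the number of iterations. Let $N^*$ be the least number of admissible steps leading from the same starting point to $\nu=\varepsilon$. Let $K$ be the least number of line segments contained in $\mathcal N$ whose ranges of $\mu$ cover $[\varepsilon\mu^0,\mu^0]$. Define $K_\gamma$ in the same way with $\mathcal W_\gamma$.

**Lemma 2.2.** *One has $K_\gamma\le K\le N^*\le N$.*

*Proof.* Only the middle inequality needs an argument. For an admissible step and $0\le\alpha\le1$, equations (1) and (2) give

$$(x+\alpha\Delta x)(s+\alpha\Delta s)=(1-\alpha)\mu w+\alpha(1-\alpha)\mu^+v+\alpha^2\mu^+w^+.$$

After division by $(1-\alpha)\mu+\alpha\mu^+$, this is a convex combination of $w$, $v$ and $w^+$. Since $\delta(v)\le\delta(w)$, the whole step lies in $\mathcal N$. □

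## 3. Analysis of the algorithm

### 3.1. The motion of the centers

We measure time by $t=\ln(1/\nu)\in[0,\Lambda]$. A dot denotes $d/dt$ and a prime denotes $d/d\mu$. Put

$$p=\frac{\mu x'(\mu)}{x(\mu)},\qquad q=\frac{\mu s'(\mu)}{s(\mu)}=e-p,\qquad M=(1+\|pq\|^2)^{1/4}.$$

For $J\subseteq\{1,\dots,n\}$, put

$$z=p-\chi_J,\qquad T_J=\sum_{i\in J}\Pi_{ii},\qquad\beta_J^2=\sum_{i\in J,\,j\notin J}\Pi_{ij}^2,\qquad\rho_J^2=\|z\|^2+\beta_J^2.$$

The quantities that will control the algorithm are

$$\rho=\min_J\rho_J,\qquad E=\int_0^\Lambda\min(\rho,\rho^2)\,dt.$$

Let $R=2\Pi-I$ and $\Sigma=\operatorname{diag}(e-2\chi_J)$. Direct calculation gives

$$pq=\Sigma z-z^2,\qquad\|z\|^2=\sum_{i\notin J}p_i+\sum_{i\in J}q_i-p^Tq,\tag{4}$$

$$\beta_J^2=\operatorname{tr}(\Pi_{JJ}-\Pi_{JJ}^2)=\|(I-\Pi)\operatorname{diag}(\chi_J)\Pi\|_F^2.\tag{5}$$

Call a pair $(x',s')$ a *velocity* if $Ax'=-r_b^0/\mu^0$ and $s'+r_c^0/\mu^0\in\operatorname{im}A^T$. The derivative of the center is a velocity. Hence the scaled form $\tilde p=\mu x'/x(\mu)$, $\tilde q=\mu s'/s(\mu)$ of any velocity satisfies

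$$\tilde p-p\in\operatorname{im}\Pi,\qquad\tilde q-q\in\ker\Pi.\tag{6}$$

For feasible paths, differential equations like those in part (a) below go back to [10].

**Lemma 3.1.** *The following statements hold.*

*(a) $\dot p=R(pq)$ and $\dot\Pi=(I-\Pi)\operatorname{diag}(p)\Pi+\Pi\operatorname{diag}(p)(I-\Pi)$.*

*(b) $\dot T_J\ge\beta_J^2-\frac12\|z\|^2$ and $|\dot T_J-2\beta_J^2|\le4\rho_J^3$.*

*(c) $\|p\|_\infty,\|q\|_\infty\le2M$ and $M\le1+\rho$. The function $1/M$ is $2$-Lipschitz in $t$.*

*(d) During a time $h$, the quantity $\min(1,\rho)$ changes by a factor of at most $\exp(5h)$.*

*Proof.* (a) Differentiating $x(\mu)s(\mu)=\mu e$ twice gives $\mu^2x''/x+\mu^2s''/s=-2pq$. The two summands lie in $\operatorname{im}\Pi$ and $\ker\Pi$, respectively. Therefore

$$-\dot p=p-p^2+\mu^2x''/x=pq-2\Pi(pq).$$

Let the columns of $W_0$ be a basis of $\ker A$, and put $W=\operatorname{diag}(x(\mu))^{-1}W_0$. Then $\dot W=\operatorname{diag}(p)W$. Differentiating $\Pi=W(W^TW)^{-1}W^T$ gives the second equation.

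(b) By (a), $\dot\Pi_{ii}=2\sum_j\Pi_{ij}^2(p_i-p_j)$. Thus

$$\dot T_J=2\beta_J^2+2\sum_{i\in J,\,j\notin J}\Pi_{ij}^2(z_i-z_j),$$

which proves the second claim. Let $\pi_i$ be the sum of $\Pi_{ij}^2$ over all $j$ on the other side of the partition from $i$. Then $\pi_i\le\Pi_{ii}-\Pi_{ii}^2\le1/4$ and $\sum_i\pi_i=2\beta_J^2$, so $\|\pi\|\le\beta_J/\sqrt2$. Hence

$$\dot T_J\ge2\beta_J^2-\sqrt2\,\beta_J\|z\|\ge\beta_J^2-\tfrac12\|z\|^2.$$

(c) The first claim follows from $\min(|p_i|,|q_i|)\le M$ and $p_i+q_i=1$. The second follows from $\|pq\|\le\rho+\rho^2$. The derivative of $pq$ is $(q-p)R(pq)$, whose norm is at most $4M\|pq\|$. Hence $|\dot M|\le2M^2$.

(d) By (a), (4) and (5),

$$\|\dot z\|\le\rho_J+\rho_J^2,\qquad\|\dot\Pi\|_F\le2(\beta_J+\|z\|).\tag{7}$$

So $|\dot\rho_J|\le5\rho_J$ almost everywhere on the set where $\rho_J\le1$. Now apply Gronwall's inequality and minimize over $J$. □

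**Lemma 3.2.** *There is an absolute constant $\rho_0\in(0,1/4)$ with the following property. Suppose that $\rho\le\rho_0$ on an interval $I$, and let $d(t)$ be the distance from $t$ to the nearer end of $I$. Then $\rho(t)\le C\exp(-d(t)/4)$ on $I$. Moreover, the segment joining the centers at the ends of $I$ lies in $\mathcal N$.*

*Proof.* The constants in this proof do not depend on $\rho_0$. Since $\|z\|<1/4$, the minimizing set $J$ is constant on $I$. The eigenvalues of $\Pi_{JJ}$ lie in $[0,1]$. By (5), $T_J$ is therefore within $2\beta_J^2$ of an integer $\ell$, which is also constant on $I$. Define

$$V=T_J-\ell+z^TR\Sigma z,$$

so that $|V|\le2\rho^2$.

We have $\dot z=R\Sigma z+O(\rho^2)$, and $\dot R=O(\rho)$ by (7). Also $R\Sigma-\Sigma R=O(\beta_J)$, so $(R\Sigma)^2$ differs from the identity by $O(\rho)$. With Lemma 3.1(b), these facts give

$$\dot V=2\beta_J^2+2\|z\|^2+O(\rho^3)\ge\rho^2\ge|V|/2,$$

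provided that $\rho_0$ is small. Integrate forward if $V(t)>0$, and backward if $V(t)<0$. This yields $|V(t)|\le2\rho_0^2\exp(-d(t)/2)$. If $d(t)\ge1$, then Lemma 3.1(d) gives

$$\rho(t)^2\le C\int_t^{t+1}\rho^2\le C\big(V(t+1)-V(t)\big)\le C\rho_0^2\exp(-d(t)/2).$$

For $d(t)<1$ the last bound is trivial.

It follows that $u=\int_Iz\,dt$ has norm at most $C\rho_0$. Let $i\notin J$. Between the two end centers, $x_i$ is multiplied by $\exp(-u_i)$ and $s_i/\mu$ by $\exp(u_i)$. On the joining segment, each of these quantities stays between its end values, so $|\ln w_i|\le|u_i|$. For $i\in J$, exchange the roles of $x$ and $s$. Thus $\delta\le C\rho_0\le\tau$ on the segment if $\rho_0$ is small. □

### 3.2. Admissible values for $\theta$

**Lemma 3.3.** *There is an absolute constant $C_1\ge2$ such that, at any point of $\mathcal N$, a number $\theta\in[0,1)$ is admissible if*

$$\theta\le\frac1{C_1M}\qquad\text{or}\qquad1-\theta\ge C_1\sqrt\rho.$$

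*Here $M$ and $\rho$ are evaluated at the current value of $\mu$.*

*Proof.* Let $h_x=v\Delta x/x$ and $h_s=v\Delta s/s$ be the scaled solution of (1) for $\theta=0$. These vectors are orthogonal and their sum is $e-v$. Hence $\|h_x\|,\|h_s\|\le0.2$ and $\|h_xh_s\|\le0.02$.

Let $(x',s')$ be the velocity with $sx'+xs'=w$, and let $(\tilde p,\tilde q)$ be its scaled form. With $\xi,\sigma$ as in Lemma 2.1, we have $\sigma\tilde p+\xi\tilde q=w$. Put $a_x=v\tilde p/\xi$ and $a_s=v\tilde q/\sigma$. The scaled solution of (1) for general $\theta$ is $\lambda(h_x,h_s)-\theta(a_x,a_s)$. So (2) becomes

$$w^+=v+\lambda h_xh_s-\theta(h_xa_s+h_sa_x)+\frac{\theta^2}\lambda a_xa_s.\tag{8}$$

The new point is positive for $\theta=0$, and each condition of the lemma persists when $\theta$ decreases. By continuity, it suffices to prove that $w^+>0$ and $\delta(w^+)\le\tau$.

*First condition.* We have

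$$\sigma(\tilde p-p)+\xi(\tilde q-q)=(w-e)-(\sigma-e)p-(\xi-e)q,$$

and the right side has norm at most $CM$. After division by $\sqrt{\xi\sigma}$, the two terms on the left are orthogonal by (6). Hence $\|\tilde p-p\|,\|\tilde q-q\|\le CM$. It follows that

$$\|a_x\|_\infty,\|a_s\|_\infty\le CM,\qquad\|a_xa_s\|=\|\tilde p\tilde q\|\le CM^2.$$

For large $C_1$, equation (8) gives $\|w^+-e\|\le0.36$. Then $\delta(w^+)\le0.36/1.8=\tau$.

*Second condition.* Here $\rho\le1$. Let $J$ attain $\rho$, and write $\chi=\chi_J$ and $\bar\chi=e-\chi$. Put $k_x=\tilde p-\chi\xi$ and $k_s=\tilde q-\bar\chi\sigma$, so that $\sigma k_x+\xi k_s=0$. By (6),

$$(I-\Pi)k_x=(I-\Pi)\big(z-\chi(\xi-e)\big),\qquad\Pi k_s=-\Pi\big(z+\bar\chi(\sigma-e)\big).$$

By (5) and Lemma 2.1, both vectors have norm at most $\|z\|+\beta_J$. Consequently

$$\|k_x\|^2+\|k_s\|^2\le C|k_x^Tk_s|\le C\rho(\|k_x\|+\|k_s\|).$$

Thus $a_x=v\chi+O(\rho)$ and $a_s=v\bar\chi+O(\rho)$ in the Euclidean norm.

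Put $g=\bar\chi h_x+\chi h_s$ and $f=\chi h_x+\bar\chi h_s$. Then $g+f=e-v$ and $g^Tf=0$. Equation (8) now reads

$$w^+=\hat w+O(\rho/\lambda),\qquad\hat w=\lambda(v+h_xh_s)+\theta\,v(v+f).$$

Since $\|v+h_xh_s-e\|\le0.22$, we have $\delta(v+h_xh_s)^2\le\tau^2/2$. The vectors $v$ and $v+f=e-g$ are at least $0.8e$, so their arithmetic and geometric means differ by at most $f^2/6.4$. Therefore

$$\delta\big(v(v+f)\big)\le\|g+\tfrac12f\|+\frac{\|f\|^2}{6.4}\le\sqrt{\tau^2-\tfrac34\|f\|^2}+\frac{\|f\|^2}{6.4}\le\tau.$$

Convexity gives $\delta(\hat w)\le\tau(1-\lambda/4)$. Finally $\rho/\lambda\le\lambda/C_1^2$. For large $C_1$ we obtain $w^+>0$ and $\delta(w^+)\le\tau$. □

Define

$$F(a)=a\ln(2+\Lambda/a).$$

This function is increasing, and $F(Ca)\le CF(a)$ for $C\ge1$.

**Lemma 3.4.** *One has*

$$N\le1+C\int_0^\Lambda M\,dt,\qquad N\le CF(1+E),\qquad K\le C(1+E).$$

*Proof.* We set the last iteration aside. By Lemma 3.3, any other iteration that starts at time $t$ covers the interval $[t,t+1/(C_1M(t))]$. By Lemma 3.1(c), the integral of $M$ over this interval is at least $1/(2C_1)$. These intervals do not overlap, which proves the first bound.

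Suppose that $\rho(t)\ge\rho_0/2$. By Lemma 3.1(d), $\rho$ is bounded below by a positive constant on the same interval. There $M\le1+\rho\le C\min(\rho,\rho^2)$. So there are at most $CE$ iterations of this kind.

Every remaining iteration starts in a component $I$ of $\{\rho<\rho_0\}$ that contains a point with $\rho<\rho_0/2$. Unless $I=[0,\Lambda]$, we have $\rho=\rho_0$ at one of its ends. Then $I$ contributes at least $1/C$ to $E$, by Lemma 3.1(d). Hence there are at most $1+CE$ such components.

By Lemmas 3.2 and 3.3, an iteration starting at $t\in I$ advances the time by at least

$$\max\{1/(2C_1),\ d(t)/8-C\}\ge(1+d(t))/C.$$

So only $O(1)$ iterations start in each set $\{2^i\le1+d(t)<2^{i+1}\}$, and at most $C\ln(2+|I|)$ start in $I$. Summing over the components and using concavity of the logarithm proves the second bound.

For the third bound, cover each such component by the segment of Lemma 3.2. Among the steps that start in the component, keep only the last. Keep all other steps. By the proof of Lemma 2.2, all these segments lie in $\mathcal N$. □

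### 3.3. Upper bounds along a segment

Consider a positive pair $(\bar x(\mu),\bar s(\mu))\in\mathcal F_\mu$ that is affine in $\mu$ over a time interval $I$ of positive length. Define $w,\xi,\sigma$ for this pair as in Lemma 2.1. Put

$$\bar p=\mu\bar x'/\bar x,\qquad\bar q=\mu\bar s'/\bar s,\qquad h=\min(1,|I|/2).$$

The scaled form of its velocity is $(\xi\bar p,\sigma\bar q)$. Also

$$(\bar x\bar s)'=w(\bar p+\bar q),\qquad\mu(\bar x\bar s)''=2w\bar p\bar q,\qquad|\bar p|,|\bar q|\le|\bar p+\bar q|+\sqrt{|\bar p\bar q|}.\tag{9}$$

We use the following fact. If a vector polynomial $Q(\mu)$ of degree at most two satisfies $\|Q(\mu)\|\le B\mu$ over $I$, then

$$\|Q'\|\le CB/h,\qquad\mu\|Q''\|\le CB/h^2\qquad\text{over }I.\tag{10}$$

Indeed, any given time lies in a subinterval of $I$ of length $h$. It suffices to interpolate $Q$ at the ends and the midpoint of the corresponding range of $\mu$.

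**Lemma 3.5.** *If the segment lies in $\mathcal N$, then $\int_IM\,dt\le C(1+|I|)$.*

*Proof.* Apply (10) to $Q=\bar x\bar s-\mu e$. With (9), this gives

$$\|w(\bar p+\bar q)-e\|\le C/h,\qquad\|w\bar p\bar q\|\le C/h^2,\qquad\|\bar p\|_\infty,\|\bar q\|_\infty\le C/h.$$

By (6), the vectors $\xi\bar p-p$ and $\sigma\bar q-q$ are orthogonal. Their sum is

$$\big(w(\bar p+\bar q)-e\big)+(\xi-w)\bar p+(\sigma-w)\bar q,$$

so each has norm at most $C/h$. Hence $\|pq\|\le\|w\bar p\bar q\|+C/h^2$, and $M\le C/h$ on $I$. □

The next bound does not depend on the length of the segment.

**Lemma 3.6.** *If the segment lies in $\mathcal W_\gamma$, then $\int_I\min(\rho,\rho^2)\,dt\le Cn\ln(1/\gamma)$.*

*Proof.* Here $x$ and $s$ denote the centers. Since $(x'-\bar x')^T(s'-\bar s')=0$ and $\bar x',\bar s'$ are constant,

$$x'^Ts'=(\bar x'^Ts+\bar s'^Tx)'-\bar x'^T\bar s'.$$

Moreover,

$$p^Tq=\mu x'^Ts',\qquad\bar x'^Ts+\bar s'^Tx=\bar p^T\xi+\bar q^T\sigma,\qquad\mu\bar x'^T\bar s'=e^T(w\bar p\bar q).$$

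Lemma 2.1 gives $e^T(\xi+\sigma)\le3n$. So, if $\|\bar p\|_\infty,\|\bar q\|_\infty\le\phi$ on a subinterval $I'$, then integration yields

$$\Big|\int_{I'}p^Tq\,dt\Big|\le6n\phi+2n\phi^2\min(1,|I'|).\tag{11}$$

Let $d$ be the distance in time to the nearer end of $I$. Then

$$\|\bar p\|_\infty,\|\bar q\|_\infty\le\min\Big\{1+\frac1d,\ \frac{Cn}{\gamma h}\Big\}.\tag{12}$$

The first bound holds because the affine functions $\bar x_i,\bar s_i$ are positive at both ends of $I$. The second follows from (9) and $w_i\ge\gamma$, with (10) applied to $\bar x_i\bar s_i\le2n\mu$.

*The ends of $I$.* Cut the set $\{d\le h\}$ at $d=h$ and at the values $d=2^i\gamma h/n<h$, $i\ge0$. This produces $O(\ln(n/\gamma))$ intervals $I'$ of length at most one. By (12), we may take $\phi=C/|I'|$ on each of them. Since $\|p\|^2+\|q\|^2=n-2p^Tq$, inequality (11) gives $\int_{I'}\|p\|^2dt\le Cn/|I'|$.

Now $\rho\le\rho_\emptyset=\|p\|$, so the Cauchy–Schwarz inequality gives $\int_{I'}\rho\,dt\le C\sqrt n$. The ends therefore contribute at most

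$$C\sqrt n\ln(n/\gamma)\le Cn\ln(1/\gamma).$$

*The middle of $I$.* If $|I|>2$, an interval $[t_1,t_2]$ with $d\ge1$ remains. By (11) and (12), the integral of $p^Tq$ over it is at most $20n$ in absolute value. Let $\alpha_i$ be the larger of the two ratios

$$\bar x_i(t_2)/\bar x_i(t_1),\qquad\bar s_i(t_2)/\bar s_i(t_1).$$

Put $i\in J$ if the second ratio is the larger. We claim that

$$\alpha_i\ge\frac{\gamma}{4w_i(t_1)}.\tag{13}$$

This is clear if $\alpha_i\ge1$. Otherwise, combine the points at $t_1$ and $t_2$ with weights $\alpha_i$ and $1-\alpha_i$. At the resulting point, $\bar x_i\le2\alpha_i\bar x_i(t_1)$, $\bar s_i\le2\alpha_i\bar s_i(t_1)$ and $\mu\ge\alpha_i\mu(t_1)$. Since $w_i\ge\gamma$ there, (13) follows. By concavity, $\sum_i\ln(1/\alpha_i)\le n\ln(8/\gamma)$.

Now integrate the second identity in (4). Here $p_i$ and $q_i$ are the time derivatives of $-\ln(\bar x_i/\xi_i)$ and $-\ln(\bar s_i/\sigma_i)$. We obtain

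$$\int_{t_1}^{t_2}\|z\|^2dt\le20n+n\ln\frac8\gamma+\sum_{t\in\{t_1,t_2\}}\big(\|\ln\xi(t)\|_1+\|\ln\sigma(t)\|_1\big).$$

We have $|\ln u|\le1+\psi(u)$, and $\Psi(\xi)+\Psi(\sigma)=\Psi(w)\le n+n\ln(1/\gamma)$. So the right side is at most $Cn\ln(1/\gamma)$. Finally, $0\le T_J\le n$, and Lemma 3.1(b) gives

$$\int_{t_1}^{t_2}\beta_J^2\,dt\le n+\frac12\int_{t_1}^{t_2}\|z\|^2dt.$$

Since $\rho\le\rho_J$, the lemma follows. □

### 3.4. Iteration bounds

**Theorem 3.7.** *Let (P) and (D) be feasible, and let $\zeta>0$ and $0<\gamma\le1/2$. Then the algorithm in Figure 1 satisfies*

$$N\le C(K+\Lambda),\qquad N\le C\,nK_\gamma\ln\frac1\gamma\,\ln\Big(2+\frac\Lambda{nK_\gamma}\Big).$$

*Both bounds also hold with $N^*$ in place of $K$ and $K_\gamma$. Moreover, $K\le CnK_\gamma\ln(1/\gamma)$.*

*Proof.* Shorten the covering segments so that their time intervals do not overlap. Lemma 3.5 gives $\int_0^\Lambda M\,dt\le C(K+\Lambda)$. Lemma 3.6 gives $E\le CnK_\gamma\ln(1/\gamma)$. Now apply Lemmas 3.4 and 2.2. □

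The same argument applies to the coordinatewise straight line complexity of [1]. Suppose that the start is feasible, that is, $r_b^0=0$ and $r_c^0=0$. Let $x_i^{\max}(\mu)$ be the maximum of $x_i$ over the feasible points of (P) whose objective value is within $n\mu$ of the optimum.

For $0<\eta\le1$, let $S_i$ be the least number of pieces of a piecewise affine function lying between $\eta x_i^{\max}$ and $x_i^{\max}$ on $[0,\mu^0]$. Put $S=\sum_iS_i$. The exact method of [1] takes $O(\sqrt n\,S\ln(2n/\eta))$ iterations. For our algorithm, the factor $\sqrt n$ becomes $\ln(2+\Lambda)$.

**Corollary 3.8.** *If the start is feasible, then $N\le CS\ln(2n/\eta)\ln(2+\Lambda)$.*

*Proof.* As in [1], we have $x_i(\mu)\le x_i^{\max}(\mu)\le2nx_i(\mu)$, because each point in the definition satisfies $x^Ts(\mu)\le2n\mu$. The function $x_i^{\max}$ is concave, nonnegative and nondecreasing. On each piece, we may therefore replace its approximation by its chord $\alpha+\alpha'\mu$, where $\alpha,\alpha'\ge0$.

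Split the piece at $\alpha=\alpha'\mu$. On one part, $x_i(\mu)$ varies by a factor of at most $4n/\eta$. On the other part the same holds for $s_i(\mu)=\mu/x_i(\mu)$, and there we put $i\in J(t)$.

For a feasible start $p^Tq=0$, so (4) gives $\int\|z\|^2dt\le2S\ln(4n/\eta)$. There are at most $2S$ changes of membership in $J(t)$, and each changes $T_J$ by at most one. Hence Lemma 3.1(b) gives

$$\int\beta_J^2\,dt\le n+2S+\frac12\int\|z\|^2dt.$$

Thus $E\le CS\ln(2n/\eta)$, and Lemma 3.4 applies. □

## 4. A worst-case example

In the following example, one centering step after the first iteration allows the method to finish in one more step. The largest-update rule omits that centering step and is then delayed $\lfloor n/3\rfloor$ times.

### 4.1. The problem and its Newton steps

Let $n$ be large and $\Lambda\ge n\ln^2n$. Put

$$r=\lfloor n/3\rfloor,\quad\eta=\frac{\tau^2}{4r},\quad\omega=\sqrt\varepsilon,\quad G=\frac\Lambda{8r},\quad t_j=\frac{7\Lambda}8+\Big(j-\frac12\Big)G,\quad\kappa_j=\exp t_j.$$

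We call a quantity *negligible* if it is $O(\exp(-G/C))$. Since $G\ge\frac38\ln^2n$, it stays negligible when multiplied by a fixed power of $n$ or $\Lambda$. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $\Lambda$.

The problem is the direct sum of the blocks

$$\min\{x_3:\ x_1-x_2=2\omega,\ \ x_1+x_2+2\kappa_jx_3=2-2\eta,\ \ x\ge0\},\qquad1\le j\le r,$$

and of $n-3r$ variables of zero cost that are constrained to equal one. We take $\zeta=1$. The extra variables then always have $w_i=1$, and we ignore them. Each block has the optimal pair $x^*=(1-\eta+\omega,1-\eta-\omega,0)$, $s^*=(0,0,1)$. In particular, the customary assumption $\|x^*+s^*\|_\infty\le\zeta$ holds.

In block $j$, we use the variables

$$X=(x_1,x_2,s_3),\qquad Y=(s_1,s_2,x_3)/\mu,\qquad k=\kappa_j\mu=\exp(t_j-t),$$

$$u=\tfrac12(X_1+X_2),\qquad a=\tfrac12(Y_1-Y_2),$$

$$g=(u-1+\eta,\ X_3-1),\qquad f=(Y_3-1-\eta/\kappa_j,\ Y_1+Y_2-2).$$

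Thus $w=XY$. The equations of $\mathcal F_\mu$ become $X_1-X_2=2\omega(1-\mu)$, $g_1=-kf_1$ and $g_2=kf_2$. In particular,

$$\|g\|=k\|f\|.\tag{14}$$

The point $(1-\mu)(x^*,s^*)+\mu(e,e)\in\mathcal F_\mu$ has $X,Y=e+O(\eta)$. By Lemma 2.1 applied to one block, so does the center. By the same lemma, all components of $X$ and $Y$ lie in $[0.59,1.51]$ throughout $\mathcal N$. Hence $f$ and $g$ are bounded there, and $|a|\le0.46$.

Put

$$\varphi(a)=\tfrac12\big(\sqrt{1+a}+\sqrt{1-a}\big)=1-a^2/8+O(a^4).$$

The contribution of a block to $\delta^2$ is

$$2(1-\sqrt u)^2+4\sqrt u\,(1-\varphi(a))+(1-\sqrt{X_3})^2+O(\sqrt\varepsilon+\|f\|).\tag{15}$$

The last equation of (1) takes the form

$$YU+XY^+=v,\qquad U=(X^+-X)/\lambda.\tag{16}$$

Here $U_1-U_2=2\iota$, where $\iota=\omega\theta\mu/\lambda$.

**Lemma 4.1.** *For every admissible step, $U=O(1)$. With $H=\sqrt\varepsilon+\|f\|+\|f^+\|$, one has*

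$$\begin{aligned}u^+&=\theta u+\lambda\big(\sqrt u\,\varphi(a)-a\iota\big)+O(H),\\X_3^+&=\theta X_3+\lambda\sqrt{X_3}+O(H),\\a^+&=a\big(\tfrac12+O(|u-1|+a^2)\big)-(1-a^2)\iota/u+O(H).\end{aligned}$$

*Proof.* The bound on $U$ follows from (16). The first two components of (16) read

$$(1\pm a)\Big(\frac{u^+-u}\lambda\pm\iota\Big)+u(1\pm a^+)=\sqrt{u(1\pm a)}+O(H).$$

Their half-sum gives the formula for $u^+$. Substituting it into their half-difference gives

$$ua^+=a\Big(\frac{\sqrt u}{2\varphi(a)}-\sqrt u\,\varphi(a)+u\Big)-(1-a^2)\iota+O(H).$$

The third component reads $U_3+X_3=\sqrt{X_3}+O(H)$. □

### 4.2. A sequence of three steps

Write $H_0=\exp(-3\Lambda/8)$.

**Lemma 4.2.** *After the first iteration of the algorithm, $\omega/C\le\mu\le C\omega\sqrt n$. In every block,*

$$u,X_3=1+O(H_0),\qquad\varphi(a)=1-\eta+O(H_0),\qquad a^2=(8+o(1))\eta.$$

*In every subsequent step with $\mu^+\ge\varepsilon$, one has $\iota=O(H_0)$.*

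*Proof.* Initially $\mu=u=X_3=1$ and $a=0$. From $\iota=O(1)$ we get $\lambda\ge\omega/C>\varepsilon$. So the iteration is not the last, and (14) gives $H=O(H_0)$. By Lemma 4.1, $u^+,X_3^+=1+O(H_0)$ and $a^+=-\iota+O(H_0)$.

The number $\iota$ is the same in all blocks. Hence (3) and (15) give $4r(1-\varphi(\iota))=\tau^2+O(rH_0)$. This proves the displayed claims, and $\mu^+\le\omega/\iota\le C\omega\sqrt n$. In later steps, $\iota\le\omega\mu^2/\varepsilon\le Cn\omega=O(H_0)$. □

**Lemma 4.3.** *One has $N^*\le3$.*

*Proof.* Take the first iteration of the algorithm, and then take $\theta=0$, which is admissible by Lemma 3.3. Lemmas 4.1 and 4.2 give

$$u=1-\eta+O(H_0),\qquad X_3=1+O(H_0),\qquad a^2=(2+o(1))\eta.$$

So $\|g\|=O(H_0)$, and we still have $1/k=O(H_0)$.

Consider any admissible third step with $\mu^+\ge\varepsilon$. Then $k^+=\lambda k\ge\exp(-\Lambda/8)$. By (14) and $U=O(1)$,

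$$\|f^+\|\le\frac{\|g\|+C\lambda}{\lambda k}=O(\exp(-\Lambda/4)).$$

Lemma 4.1 and (15) now give $\delta(w^+)=\tau/4+o(1)<\tau$. The admissible subset of $[0,1-\varepsilon/\mu]$ is therefore relatively open, as well as closed and nonempty. Hence it is the whole interval. □

### 4.3. Lower bound for the largest updates

We now follow the algorithm of Figure 1. Since $\Lambda\ge n\ln(\Lambda/n)$, the desired lower bound is trivial if $N>\Lambda$. In the next three lemmas we therefore assume that $N\le\Lambda$. Negligible errors then remain negligible when summed over all iterations.

Call block $j$ *dormant* at time $t$ if $t\le t_j-G/16$. By (14), $f$ is negligible in a dormant block.

**Lemma 4.4.** *Every dormant block has $\|g\|\ge\eta/2$. After two or more iterations, the dormant blocks together contribute at most $0.27\tau^2$ to $\delta^2$.*

*Proof.* Suppose that all blocks were dormant after two iterations. Lemmas 4.1 and 4.2, with (15), would give $\delta=\tau/2+o(1)$, contrary to (3). So the second iteration ends after time $7\Lambda/8$, and its $\lambda$ is negligible.

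Index the iterates by $i$. Suppose that a block is dormant at iterate $i+1$, with $i\ge1$, and that $|u_i-1|\le\eta/2$ and $a_i^2\le9\eta$. Up to negligible errors, Lemma 4.1 gives

$$|a_{i+1}|\le0.51|a_i|,\qquad|u_{i+1}-1|\le|u_i-1|+(1+o(1))\lambda_ia_i^2/8.$$

It also shows that $|X_3-1|$ grows only negligibly. Since $\lambda_1$ is negligible, induction gives

$$|u_i-1|\le(1+o(1))\,\eta\sum_{l\ge1}0.51^{2l}<\eta/2$$

as long as the block is dormant. Thus $g_1\ge\eta/2$. For $i\ge2$, formula (15) bounds the contribution of the block by $(0.51^2+o(1))\,4\eta$. □

**Lemma 4.5.** *In every block and at every iterate, $Y_1/Y_2=1+o(1)$.*

*Proof.* Put $\varrho=Y_1/Y_2$. The claim holds initially, and after the first iteration by Lemma 4.2. By (16), $Y_i^+/Y_i=1/v_i-U_i/X_i$. In all later steps, $U_1-U_2$ and $X_1-X_2$ are negligible. Subtracting the equations for $i=1,2$, we obtain, up to a negligible error,

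$$\varrho^+-1=(\varrho-1)\Big(1-\frac{Y_2}{Y_2^+v_2}\cdot\frac{\sqrt\varrho}{1+\sqrt\varrho}\Big).$$

Here $0<Y_2/(Y_2^+v_2)\le1.51/(0.59\cdot0.8)<3.2$. So the last factor lies in $[-1,1]$ when $\varrho$ is near one. The claim follows by induction. □

**Lemma 4.6.** *For each $j$, at least $\log_2(G/\ln n)-C$ iterations start in $I_j=[t_j-G/8,\ t_j+G/8]$.*

*Proof.* Consider the first iterate with $t\ge t_j-G/8$. If block $j$ is dormant there, then $\|g\|\ge\eta/2$. Otherwise the preceding step had $\lambda\le\exp(-G/16)$, and it changed $g$ by only $O(\lambda)$. In both cases $\|g\|\ge\eta/3$. By (14), $k\ge\eta/C$, that is, $t\le t_j+C\ln n$. So this iterate lies in $I_j$.

Put $Z=\|g\|+\|f\|$ in block $j$. We claim that, at an iterate in $I_j$ with $Z\ge\eta/3$,

$$t^+-t\le|t-t_j|+C\ln n\qquad\text{and}\qquad Z^+\ge\eta/3.\tag{17}$$

By (14) and $U=O(1)$,

$$\frac{kZ}{1+k}=\|g\|\le\|g^+\|+C\lambda\le C\lambda(1+k).$$

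Thus $\lambda\ge\eta\exp(-|t-t_j|)/C$, which proves the first part of (17). In particular $t^+<t_j+G/3$. So this iteration is not the last, and all blocks with index greater than $j$ remain dormant.

In a block with index less than $j$, we have $k\le\exp(-7G/8)$. By (14), $\|U\|\le C(k/\lambda+\iota)$ there, which is negligible. By (16), $w^+-v$ is then negligible in that block. Since $|1-\sqrt{v_i}|\le0.53|1-v_i|$, these blocks together contribute at most $0.29\tau^2$ to $\delta(w^+)^2$.

By (3) and Lemma 4.4, block $j$ must contribute at least $0.44\tau^2$. If $Z^+<\eta/3$, then Lemma 4.5 would give $X^+,Y^+=e+o(1)$ in this block, a contradiction. This proves (17).

Consequently, $\max(t-t_j,0)$ is at most $C\ln n$ on entering $I_j$. Each iteration starting in $I_j$ at most doubles this quantity and adds $C\ln n$. To leave $I_j$, it must exceed $G/8$. □

**Theorem 4.7.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $\Lambda\ge n\ln^2n$. The problem above has*

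$$N^*\le3,\qquad N\ge\frac n5\ln\frac\Lambda n.$$

*Over all primal and dual feasible problems with $n$ variables and all $\zeta>0$, the supremum of each of the ratios $N/N^*$, $N/K$ and $N/K_{1/2}$ is $\Theta(n\ln(\Lambda/n))$.*

*Proof.* The bound on $N^*$ is Lemma 4.3. The intervals $I_j$ are disjoint, and $G/\ln n\ge\frac38\sqrt{\Lambda/n}$. If $N\le\Lambda$, then Lemma 4.6 gives

$$N\ge r\Big(\frac12\log_2\frac\Lambda n-C\Big)\ge\frac n5\ln\frac\Lambda n$$

for large $n$. The last statement follows from Lemma 2.2 and Theorem 3.7. □

**Remark 4.8.** Against polygonal curves, no choice of barrier updates avoids the factor $n$. Take $\omega=0$ in the example. In any sequence of at most $\Lambda$ admissible steps, Lemma 4.1 keeps $a$ and $u-1$ negligible in dormant blocks. The first paragraph of the proof of Lemma 4.6 then places an iterate in every $I_j$, so $N^*\ge\lfloor n/3\rfloor$. On the other hand, the segment from $(e,e)$ to $(x^*,s^*)$ has $\delta=O(\eta\sqrt r)=o(1)$. Hence $K=1$.

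## 5. Conclusions

We have compared the largest admissible barrier update for the direction of [2] with the best updates in hindsight. On every primal and dual feasible problem, it is optimal up to a constant factor and $O(1)$ iterations per digit. Without this additive allowance, its competitive ratio is $\Theta(n\ln(\Lambda/n))$ for large $n$ and $\Lambda\ge n\ln^2n$. The order of the ratio is the same whether the competitor may choose only the barrier updates or may use arbitrary directions in a fixed wide neighborhood. We have not determined the exact order for $\Lambda<n\ln^2n$. It also remains open whether some efficiently computable rule has a smaller ratio against $N^*$.
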